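# Sharp gap-free error bounds for the spectral estimates of steepest descent on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When steepest descent is applied to a strictly convex quadratic, the reciprocals of two consecutive step lengths add up, in the limit, to the sum of the extreme Hessian eigenvalues, provided that the initial gradient has nonzero components on both extreme eigenvectors. Under the same proviso, we replace this limit by a bound on the sum of the absolute errors over all iterations. The bound involves neither the dimension nor the interior eigenvalues, and it equals the worst case in every dimension $n\ge3$. For a uniformly random initial gradient direction, the worst expected total error is $\frac12(\log n+\gamma+o(1))$ times the width of the spectrum, where $\gamma$ is Euler's constant. For such a start we also find the sharp order $(\log n)/k$ of the error at iteration $k$, with its leading constant. This last bound holds with any prescribed probability below one, after a non-explicit number of iterations that does not depend on the spectrum. For the double Cauchy step we obtain an exact error identity.

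*Keywords:* steepest descent, quadratic optimization, extreme eigenvalues, gap-free bounds.

## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^TAx-b^Tx,$$

where $A$ is symmetric positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $d_1,\dots,d_n$. The steepest descent (SD) method is

$$x_{k+1}=x_k-\alpha_k^{SD}g_k,\qquad g_k=\nabla f(x_k),\qquad \alpha_k^{SD}=\frac{g_k^Tg_k}{g_k^TAg_k}. \tag{1.1}$$

Write $g_0=\sum_i\mu_id_i$. Akaike (1959) proved that, if $\mu_1\mu_n\ne0$, the gradients end up alternating between two directions in the plane of $d_1$ and $d_n$; see also Nocedal *et al.* (2002). From this, De Asmundis, di Serafino, Riccio & Toraldo (2013, Proposition 3.1) deduced, for distinct eigenvalues, that

$$E_k:=\frac1{\alpha_k^{SD}}+\frac1{\alpha_{k+1}^{SD}}-(\lambda_1+\lambda_n)\longrightarrow0. \tag{1.2}$$

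This limit is the foundation of their SD with alignment (SDA). That method uses $\widetilde\alpha_k=(1/\alpha_k^{SD}+1/\alpha_{k+1}^{SD})^{-1}$ in place of $\widehat\alpha=1/(\lambda_1+\lambda_n)$, a constant step length that aligns the gradient with $d_n$ (their Proposition 3.2). They also showed that the step length $2\alpha_k^{SD}$ aligns it with $d_1$ (their Proposition 4.1).

The asymptotic theory is now extensive. Pronzato *et al.* (2006) treat a family of gradient methods in Hilbert space. De Asmundis *et al.* (2014) show that the step length of Yuan (2006), evaluated along SD, tends to $1/\lambda_1$. Zou & Magoulès (2019) and Huang *et al.* (2022) obtain related limits for other step rules. Yu (2023) determines the essential best asymptotic rate of SD, and Colbrook *et al.* (2026) resolve Forsythe's conjecture on the limiting directions of restarted conjugate gradients.

These results describe the limit. A rate obtained by linearizing there deteriorates as $\lambda_2\to\lambda_1$ or $\lambda_{n-1}\to\lambda_n$, and does not cover the transient. Bounds free of such gaps are classical for the power and Lanczos methods (Kuczyński & Woźniakowski, 1992), but we know of none for (1.2).

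Our main result is

$$\boxed{\ \sum_{k=0}^\infty|E_k|\le\frac{\lambda_1-\lambda_n}{2}\,\log\frac{\|g_0\|^2}{2|\mu_1\mu_n|}\ } \tag{1.3}$$

For every $n\ge3$ and every value of the logarithm, the right-hand side is the supremum of the left-hand side.

Section 2 collects the properties of the normalized iteration. In Section 3 we prove (1.3) and its optimality, and apply it to the SDA step length. We also bound the errors at the two ends of the spectrum separately. Section 4 deals with random starting points and individual iterations, and Section 5 with the double Cauchy step.

We work in exact arithmetic and allow repeated eigenvalues. Unless stated otherwise, we assume the following.

**Assumption 1.** $\lambda_1>\lambda_n$ and $\mu_1\mu_n\ne0$.

We denote the minimizer by $x^*$ and set

$$D=\lambda_1-\lambda_n,\qquad \Lambda=\log\frac{\|g_0\|^2}{2|\mu_1\mu_n|}\ge0.$$

## 2. The normalized gradient method

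The matrix $B=(2A-(\lambda_1+\lambda_n)I)/D$ has eigenvalues $1=t_1\ge\dots\ge t_n=-1$. Following Akaike (1959), we regard the squared components of $u_k=g_k/\|g_k\|$ as probabilities, with mean $\beta_k$ and standard deviation $\sigma_k$:

$$p_i^k=(d_i^Tu_k)^2,\qquad \beta_k=\sum_ip_i^kt_i,\qquad \sigma_k^2=\sum_ip_i^k(t_i-\beta_k)^2.$$

Since $1/\alpha_k^{SD}=(\lambda_1+\lambda_n+D\beta_k)/2$, iteration (1.1) gives

$$u_{k+1}=\frac{(\beta_kI-B)u_k}{\sigma_k},\qquad p_i^{k+1}=\frac{(t_i-\beta_k)^2}{\sigma_k^2}\,p_i^k. \tag{2.1}$$

Moreover $E_k=De_k/2$, where

$$e_k:=\beta_k+\beta_{k+1}=\frac1{\sigma_k^2}\sum_ip_i^k(\beta_k-t_i)(1-t_i^2). \tag{2.2}$$

The last equality follows by averaging $(t-\beta_k)^2(t+\beta_k)=(t-\beta_k)(t^2-\beta_k^2)$.

Let $y_k=(p_1^kp_n^k)^{1/2}\le\frac12$, so that $\Lambda=-\log(2y_0)$. From $\sigma_k^2=\sum_{i<j}p_i^kp_j^k(t_i-t_j)^2$ and $\|Bu_k\|\le1$ we get

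$$4y_k^2\le\sigma_k^2\le1-\beta_k^2. \tag{2.3}$$

In particular, Assumption 1 implies $\sigma_0>0$. Finally, put

$$Q_k(t)=(t-\beta_k)(t-\beta_{k+1}),\qquad S_k(s)=\log\frac{Q_k(s)}{\sigma_k^2}\quad(s=\pm1).$$

The left inequality in the next statement is Akaike's. The right one will give the exact constant in (1.3).

**Proposition 2.1.** *If $\sigma_0>0$, then SD does not terminate, and for all $k$ and $s=\pm1$,*

$$0\le\sigma_{k+1}^2-\sigma_k^2\le2(1+|\beta_{k+1}|)\,S_k(s). \tag{2.4}$$

*Proof.* Suppose $\sigma_k>0$. Then $u_{k+1}$ is defined, $u_{k+1}\perp u_k$, and $Bu_k=\beta_ku_k-\sigma_ku_{k+1}$. By symmetry of $B$,

$$Bu_{k+1}=-\sigma_ku_k+\beta_{k+1}u_{k+1}+r,\qquad r\perp u_k,\,u_{k+1}.$$

Hence $\sigma_{k+1}^2=\sigma_k^2+\|r\|^2>0$. By induction the method does not terminate, and $|\beta_k|<1$ for all $k$.

Set $M=I-sB$ and $\xi=u_{k+1}-s\sigma_ku_k/(1-s\beta_k)$. A direct computation gives

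$$M\xi=\eta u_{k+1}-sr,\qquad \xi^TM\xi=\eta,$$

where

$$\eta=1-s\beta_{k+1}-\frac{\sigma_k^2}{1-s\beta_k}=(1-s\beta_{k+1})\bigl(1-e^{-S_k(s)}\bigr).$$

The spectrum of $M$ lies in $[0,2]$, so $\|r\|^2\le\|M\xi\|^2\le2\xi^TM\xi=2\eta$. Thus $S_k(s)\ge0$, and $1-e^{-S}\le S$ yields (2.4). □

**Proposition 2.2.** *The numbers*

$$c_k:=\log\frac{y_{k+1}}{y_k}=\log\frac{1-\beta_k^2}{\sigma_k^2}$$

*are nonnegative and have sum at most $\Lambda$. Furthermore,*

$$\sum_i(1-t_i^2)p_i^k=1-\beta_k^2-\sigma_k^2\longrightarrow0, \tag{2.5}$$

$$\sum_{k\ge0}\bigl(S_k(1)+S_k(-1)\bigr)\le4\Lambda. \tag{2.6}$$

*Proof.* The two expressions for $c_k$ agree by (2.1). They are nonnegative by (2.3), and their sum is at most $\Lambda$ because $y_k\le\frac12$. Since $1-\beta_k^2-\sigma_k^2=\sigma_k^2(e^{c_k}-1)$, we obtain (2.5). To get (2.6), sum the identity

$$S_k(1)+S_k(-1)=2c_k+\log\frac{1-\beta_{k+1}^2}{1-\beta_k^2}$$

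and use $1-\beta_0^2\ge4y_0^2$. □

We shall also use a standard consequence of Jensen's inequality. Suppose that $p_i\ge0$, $\sum_ip_i\le1$ and $0\le F_i\le e^{-z_i}$. If $F_l=1$ and $p_l>0$ for some $l$, then

$$\frac{\sum_ip_iF_iz_i}{\sum_ip_iF_i}\le\log\frac{\sum_ip_iF_ie^{z_i}}{\sum_ip_iF_i}\le\log\frac1{p_l}. \tag{2.7}$$

## 3. The total error of the Cauchy step lengths

We first prove the main inequality. The proof adds a correction to the decreasing quantity $-\log(2y_k)$ so that each decrement dominates $|e_k|$.

**Proposition 3.1.** *Under Assumption 1, $\ \sum_{k\ge0}|E_k|\le D\Lambda/2$.*

*Proof.* Let $\psi(t)=t-\log(1+t)$ for $t>-1$, and let $\tau_k=(1-\sigma_k^2)^{1/2}$. By (2.3) and (2.4), $\tau_k$ is nonincreasing and $|\beta_k|\le\tau_k$. Define

$$V_k=-\log(2y_k)+\psi(|\beta_k|)-\psi(\tau_k).$$

We claim that

$$|e_k|\le V_k-V_{k+1}. \tag{3.1}$$

Choose $s=\pm1$ with $se_k=|e_k|$, and put $v=s\beta_k$ and $z=-s\beta_{k+1}$. Then $v-z=|e_k|\ge0$ and $Q_k(s)=(1-v)(1+z)$. Therefore

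$$c_k=S_k(s)+\log\frac{1+v}{1+z}=S_k(s)+|e_k|-\psi(v)+\psi(z).$$

The function $\psi(|t|)-\psi(t)$ is nondecreasing on $(-1,1)$: it vanishes for $t\ge0$ and has derivative $2t^2/(1-t^2)$ for $t<0$. Hence $\psi(v)-\psi(z)\le\psi(|v|)-\psi(|z|)$, and

$$|e_k|\le c_k+\psi(|\beta_k|)-\psi(|\beta_{k+1}|)-S_k(s). \tag{3.2}$$

On the other hand, (2.4) and $|\beta_{k+1}|\le\tau_{k+1}$ give

$$\psi(\tau_k)-\psi(\tau_{k+1})=\int_{\tau_{k+1}}^{\tau_k}\frac{t\,dt}{1+t}\le\frac{\sigma_{k+1}^2-\sigma_k^2}{2(1+\tau_{k+1})}\le S_k(s). \tag{3.3}$$

Together, (3.2) and (3.3) prove (3.1).

Since $\psi$ increases on $[0,1]$, we have $V_0\le\Lambda$. By (2.5), $\tau_k^2-\beta_k^2\to0$. As $2y_k\le1$, it follows that $\liminf_kV_k\ge0$. Summing (3.1) gives $\sum_k|e_k|\le\Lambda$. □

To bound the total error from below, we use

$$R_k=\frac12\log\frac{(1-\beta_k)\,p_1^k}{(1+\beta_k)\,p_n^k}.$$

Let $q_\pm^k$ be the sum of the weights $p_i^k$ with $t_i=\pm1$.

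**Proposition 3.2.** *Under Assumption 1,*

$$|e_k|\ge\sigma_0^2\,|R_{k+1}-R_k|,\qquad \lim_kR_k=\frac12\log\frac{p_1^0\,q_-^0}{p_n^0\,q_+^0}. \tag{3.4}$$

*Moreover, for any prescribed $n\ge3$, $\lambda_1>\lambda_n>0$ and $\Lambda\ge0$, the supremum of $\sum_k|E_k|$ over problems with these data equals $D\Lambda/2$. This remains true if the eigenvalues are required to be distinct.*

*Proof.* By (2.1),

$$R_{k+1}-R_k=\operatorname{artanh}(-\beta_{k+1})-\operatorname{artanh}\beta_k.$$

Between $\beta_k$ and $-\beta_{k+1}$ the derivative of $\operatorname{artanh}$ is at most $\sigma_0^{-2}$, by (2.3) and (2.4). This proves the inequality in (3.4).

By (2.5), the weights with $|t_i|<1$ tend to zero, so $1\pm\beta_k-2q_\pm^k\to0$. Also $q_\pm^k\ge y_0^2$, and the ratios $p_1^k/q_+^k$ and $p_n^k/q_-^k$ do not depend on $k$. This gives the limit. In particular, if the extreme eigenvalues are simple, then $R_k\to0$ and $\sum_k|e_k|\ge\sigma_0^2|R_0|$.

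Now take distinct eigenvalues and

$$p_1^0=\tfrac12e^{-2\Lambda},\qquad p_2^0=\tfrac12-p_1^0,\qquad p_n^0=\tfrac12,$$

with all other weights zero. Then $-\log(2y_0)=\Lambda$. As $t_2\uparrow1$ we have $\beta_0\to0$, $\sigma_0\to1$ and $|R_0|\to\Lambda$. The supremum is therefore at least $D\Lambda/2$, and Proposition 3.1 gives equality. □

We next turn to the SDA step length. Part (iii) below is a finite-step, gap-free form of alignment, for the computed value $\widetilde\alpha_k$ rather than the ideal value $\widehat\alpha$.

**Proposition 3.3.** *Under Assumption 1, the following hold.*

(i) *For every $\varepsilon>0$, at most $\Lambda/(2\varepsilon)$ indices $k$ satisfy $|\widehat\alpha/\widetilde\alpha_k-1|>\varepsilon$.*

(ii) *For every $k\ge1$,*

$$\Bigl|\frac1k\sum_{j<k}\frac1{\widetilde\alpha_j}-(\lambda_1+\lambda_n)\Bigr|\le\frac{D\Lambda}{2k}.$$

(iii) *For all but at most $3\Lambda/2$ indices $k$, and for every $h\ge1$, the gradient $g$ reached from $x_k$ by $h$ gradient steps of length $\widetilde\alpha_k$ satisfies*

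$$\frac{g^TAg}{g^Tg}-\lambda_n\le\frac{4\lambda_1(\Lambda+\log2)}{h}.$$

*Proof.* Parts (i) and (ii) follow from Proposition 3.1, since $1/\widetilde\alpha_k=\lambda_1+\lambda_n+E_k$ and $D\le\lambda_1+\lambda_n$.

For (iii), discard the at most $3\Lambda/2$ indices with $|E_k|>D/3$. For any other index, $W=1/\widetilde\alpha_k-\lambda_n=\lambda_1+E_k$ lies in $[2D/3,\,4\lambda_1/3]$. Thus $v_i=(\lambda_i-\lambda_n)/W\in[0,\frac32]$, and on this interval $|1-v|\le e^{-v/3}$.

The squared components of $g$ are proportional to $p_i^k(1-v_i)^{2h}$. Applying (2.7) with $z_i=2hv_i/3$ and $l=n$ gives

$$\frac{g^TAg}{g^Tg}-\lambda_n\le\frac{3W}{2h}\log\frac1{p_n^k}.$$

The result follows from $p_n^k\ge y_k^2\ge y_0^2$. □

The two ends of the spectrum can also be treated separately. The roots $\theta_k^-<\theta_k^+$ of $Q_k(t)=\sigma_k^2$ are the Ritz values of $B$ on $\operatorname{span}\{u_k,u_{k+1}\}$. Put $a_k^\pm=1\mp\theta_k^\pm\ge0$. Then

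$$e_k=a_k^--a_k^+. \tag{3.5}$$

The corresponding Ritz values of $A$ are $\lambda_1-Da_k^+/2$ and $\lambda_n+Da_k^-/2$. The first is the reciprocal of Yuan's step length.

The next bound does not require $\mu_1\mu_n\ne0$. Let $m_\pm(\rho)$ be the total initial weight of the eigenvalues of $B$ within distance $\rho$ of $\pm1$.

**Proposition 3.4.** *Suppose only that $\lambda_1>\lambda_n$ and $\sigma_0>0$. If $0\le\rho\le\sigma_0^2/4$ and $m_\pm(\rho)>0$, then for every $k$,*

$$\sum_{j<k}a_j^\pm\le\frac12\log\frac{2}{(1\mp\beta_0)\,m_\pm(\rho)}+\frac{4k\rho}{\sigma_0^2}.$$

*Proof.* By symmetry it suffices to treat the upper sign. Write $a=a_j^+$ and $w=\theta_j^+-\theta_j^-$. Then $2\sigma_j\le w\le2-a$ and $Q_j(1)-\sigma_j^2=a(a+w)$, so

$$S_j(1)\ge2\log\Bigl(1+\frac{2a}w\Bigr)\ge2\log\frac{2+a}{2-a}\ge2a.$$

With $G_k=\prod_{j<k}(1-\beta_j)^2/\sigma_j^2$, we have

$$\sum_{j<k}S_j(1)=\log G_k+\log\frac{1-\beta_k}{1-\beta_0}.$$

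Since $1-\beta_j\ge\sigma_0^2/2$, every $t\in[1-\rho,1]$ satisfies

$$\frac{t-\beta_j}{1-\beta_j}\ge1-\frac{2\rho}{\sigma_0^2}\ge e^{-4\rho/\sigma_0^2}.$$

The weights at iteration $k$ sum to one, so (2.1) gives $m_+(\rho)\,G_k\,e^{-8k\rho/\sigma_0^2}\le1$. Combining these estimates with $1-\beta_k\le2$ proves the claim. □

For $\rho=0$ this bounds the total error of each Ritz value. The proofs of Propositions 2.1 and 3.4 also apply to a bounded, self-adjoint, coercive operator on a real Hilbert space, with spectral measures in place of weights. If $m_\pm(\rho)\ge c\rho^\nu$ for small $\rho$, the choice $\rho=\sigma_0^2/(4k)$ gives

$$\sum_{j<k}|E_j|\le\tfrac12D\,\bigl(\nu\log k+O(1)\bigr).$$

This is a quantitative counterpart, in the mean, of the limit theorem of Pronzato *et al.* (2006).

## 4. Random starting points and individual iterations

By a *random start* we mean that $u_0$ is uniform on the unit sphere, as happens when $x_0=0$ and $b$ is standard Gaussian. Suprema are taken over symmetric positive definite matrices of order $n$ with $D>0$.

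**Proposition 4.1.** *For a random start, $\mathbb E\sum_k|E_k|\le\frac12D(\log n+\gamma)$. As $n\to\infty$,*

$$\sup_A\ \frac1D\,\mathbb E\sum_{k\ge0}|E_k|=\frac12\bigl(\log n+\gamma\bigr)+o(1).$$

*Proof.* Both $p_1^0$ and $p_n^0$ have the Beta$(\frac12,\frac{n-1}2)$ law. Hence, with $\Psi$ the digamma function,

$$\mathbb E\Lambda=\Psi(n/2)-\Psi(1/2)-\log2=\Psi(n/2)+\gamma+\log2.$$

This is less than $\log n+\gamma$ and differs from it by $O(1/n)$. Proposition 3.1 gives the upper bound. The same law gives $\mathbb E\Lambda^2=O(\log^2n)$.

For the lower bound, let $m=\lfloor n/2\rfloor$ and take

$$t_i=1-\eta\quad(2\le i\le m),\qquad t_i=-1+\eta'\quad(m<i<n). \tag{4.1}$$

Fix $u_0$ with $y_0>0$, and put $q=\sum_{i>m}p_i^0$. For $\eta,\eta'\in(0,1)$ the extreme eigenvalues are simple, so (3.4) implies

$$\sum_k|e_k|\ge\sigma_0^2\bigl(|R_K-R_0|+|R_K|\bigr)\ge\sigma_0^2(2R_K-R_0)$$

for every $K$. The last expression is continuous at $\eta'=0$. For $\eta'=0$, (3.4) gives $R_K\to\frac12\log(q/p_n^0)$. Thus

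$$\liminf_{\eta'\downarrow0}\sum_k|e_k|\ge\sigma_0^2\Bigl(\log\frac q{y_0}+\operatorname{artanh}\beta_0\Bigr),$$

with the right-hand side evaluated at $\eta'=0$. As $\eta\downarrow0$, we have $\beta_0\to1-2q$ and $\sigma_0^2\to z:=4q(1-q)$, so that side tends to $z(\Lambda+\frac12\log z)$.

Applying Fatou's lemma twice and using $z\log z\ge z-1$, we obtain

$$\sup_A\mathbb E\sum_k|e_k|\ge\mathbb E\Lambda-\mathbb E[(1-z)\Lambda]-\tfrac12\mathbb E(1-z).$$

The variable $q$ has the Beta$(\frac{n-m}2,\frac m2)$ law, so $\mathbb E(1-z)=\mathbb E(1-2q)^2=O(1/n)$. By the Cauchy–Schwarz inequality, the two subtracted terms are $O(n^{-1/2}\log n)$. □

One might expect a bound on $|E_k|$ that tends to zero and depends only on $k$, $D$ and $\Lambda$. No such bound exists.

**Proposition 4.2.** *Let $n=3$ and $\lambda_2=(\lambda_1+\lambda_3)/2$. For every $N$ there are a starting point with $\Lambda\le1$ and an index $k\ge N$ such that $|E_k|\ge D/200$.*

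*Proof.* Take $p^0=(0.95-\varepsilon,\ \varepsilon,\ 0.05)$ with $0<\varepsilon\le0.01$. Then $\Lambda\le1$, $\beta_0\ge0.89$ and $\sigma_0^2\ge0.19$. Since $t_2=0$, (2.1) and (2.2) give

$$p_2^{j+1}=\frac{\beta_j^2}{\sigma_j^2}\,p_2^j,\qquad e_j=\frac{\beta_j}{\sigma_j^2}\,p_2^j.$$

While $|\beta_j|\ge0.8$, we have $\sigma_j^2\le0.36$, and $p_2^j$ grows by a factor of at least $16/9$. Hence there is a first $k$ with $|\beta_{k+1}|<0.8$. For this $k$,

$$0.09\le\sum_{j\le k}|e_j|\le\frac{16}{7}\cdot\frac{p_2^k}{0.19}.$$

It follows that $|e_k|\ge2p_2^k\ge0.01$. For $\varepsilon=0$ we have $|\beta_j|=0.9$ for all $j$, so by continuity $k\to\infty$ as $\varepsilon\to0$. □

The late error is caused by a tiny interior component that is unstable. We call the pair $(B,u_0)$ *$K$-regular*, for an integer $K\ge1$, if

$$y_0>\frac1K,\qquad \omega:=\max_i(1-t_i^2)<\Bigl(2-\frac1K\Bigr)\sigma_K^2.$$

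This is a strict, finite-time form of the stability condition studied by Akaike (1959), Pronzato *et al.* (2006) and Yu (2023). It allows eigenvalues arbitrarily close to $\pm1$. By (2.4), a $K$-regular pair is also $(K+1)$-regular.

Set $M_j=\max_{s=\pm1}e^{S_j(s)}\ge1$. By (2.6), $\prod_jM_j\le e^{4\Lambda}$. The identity

$$Q_j(t)=\frac{1+t}2\,Q_j(1)+\frac{1-t}2\,Q_j(-1)-(1-t^2)$$

shows that

$$\sigma_j^2-(1-t^2)\le Q_j(t)\le M_j\sigma_j^2-(1-t^2)\qquad(|t|\le1). \tag{4.2}$$

**Proposition 4.3.** *There is a constant $C$, depending only on $K$, such that every $K$-regular pair satisfies, for all $k\ge2$,*

$$|e_k|\le\frac1{2k}\log\frac1{\min(p_1^0,p_n^0)}+C\,\frac{\log^2k}{k^2}.$$

*Proof.* Below, $c$ and $C$ are positive constants depending only on $K$. Note that $\Lambda$, $1/\sigma_0$, $1/p_1^0$ and $\prod_jM_j$ are all at most $C$. By (3.5) and symmetry it suffices to bound $a_k^+$. Since $a_k^+\le2$, we may assume that $k$ is large in terms of $K$.

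*Concentration near the ends.* For $j\ge K$, (4.2) gives

$$-\Bigl(1-\frac1K\Bigr)\le\frac{Q_j(t_i)}{\sigma_j^2}\le M_j-(1-t_i^2).$$

Hence $|Q_j(t_i)|/\sigma_j^2\le M_je^{-c(1-t_i^2)}$. By (2.1),

$$p_i^{j+2}=\frac{Q_j(t_i)^2}{\sigma_j^2\sigma_{j+1}^2}\,p_i^j. \tag{4.3}$$

Iterating, and using $\sigma_{j+1}\ge\sigma_j$, we find

$$p_i^k\le C\,(p_i^K+p_i^{K+1})\,e^{-ck(1-t_i^2)}.$$

Put $\rho=2\log k/(ck)$, which we may assume is less than $\sigma_0^2/2$. The indices with $|t_i|<1-\rho$ then have total weight at most $C/k^2$.

*Reduction to the upper end.* The vector $(I+B)u_k$ lies in $\operatorname{span}\{u_k,u_{k+1}\}$, so its Rayleigh quotient is at most $\theta_k^+$. That is,

$$a_k^+\le\frac{\sum_ip_i^k(1+t_i)^2(1-t_i)}{\sum_ip_i^k(1+t_i)^2}.$$

The denominator is at least $\sigma_0^2$. Hence the indices outside $J=\{i:t_i\ge1-\rho\}$ contribute at most $C(\rho^2+k^{-2})$. By (2.1), the indices in $J$ contribute at most

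$$\frac{\sum_{i\in J}p_i^0F_i(1-t_i)}{\sum_{i\in J}p_i^0F_i},\qquad F_i=\Bigl(\frac{1+t_i}2\Bigr)^2\prod_{j<k}\Bigl(\frac{t_i-\beta_j}{1-\beta_j}\Bigr)^2. \tag{4.4}$$

*The upper end.* For $i\in J$ we have $t_i>1-\sigma_0^2/2\ge\beta_j$. Therefore $F_i\le e^{-2H(1-t_i)}$, where

$$H=\sum_{j<k}\frac1{1-\beta_j}\ge\sum_{j<k}(1+\beta_j)\ge k-1-\Lambda.$$

The last step groups the $\beta_j$ in consecutive pairs and uses Proposition 3.1. Since $F_1=1$, inequality (2.7) bounds the quotient in (4.4) by

$$\frac{\log(1/p_1^0)}{2H}\le\frac{\log(1/p_1^0)}{2k}+\frac C{k^2}.\qquad\square$$

For a random start, $K$ can be chosen independently of the spectrum.

**Proposition 4.4.** *Consider a random start.*

(i) *For every $n\ge3$ and $\delta\in(0,1)$ there is an integer $N(n,\delta)$ such that, for every $A$ of order $n$ with $D>0$, with probability at least $1-\delta$,*

$$|E_k|\le\frac D{4k}\log\frac{17n}{\delta^2}\qquad\text{for all }k\ge N(n,\delta).$$

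(ii) *For every $\varepsilon\in(0,1)$, all sufficiently large $n$ and every $k\ge\log^2n$, there is a matrix $A$ of order $n$ with $D>0$ for which*

$$|E_k|\ge(1-\varepsilon)\frac{D\log n}{4k}$$

*with probability at least $1-\varepsilon$.*

*Proof.* (i) First fix $B$. On the set where $y_0>0$, each $\beta_k$ is a rational function of $g_0$. It is not constant, because $\beta_k=(-1)^k\beta_0$ when $g_0\in\operatorname{span}\{d_1,d_n\}$. Almost surely, then, no $\beta_k$ is an eigenvalue of $B$, and all weights $p_i^k$ are positive.

For such a start we claim that $\omega<2\sigma_\infty^2$, where $\sigma_\infty=\lim_k\sigma_k$. Suppose not, and choose $i$ with $1-t_i^2=\omega>0$. By (4.2), $-Q_j(t_i)\ge(2-M_j)\sigma_\infty^2$. By (4.3), $p_i^{j+2}\ge(2-M_j)^2p_i^j$ for all large $j$. Since $\sum_j(M_j-1)<\infty$, the weight $p_i^j$ does not tend to zero, contrary to (2.5). The claim follows, and so the pair is almost surely $K$-regular for some $K$.

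Now let $t=(t_2,\dots,t_{n-1})$ range over the cube $[-1,1]^{n-2}$, and let $\pi_K(t)$ be the probability of $K$-regularity. For fixed $u_0$ with $y_0>0$, the number $\sigma_K$ is continuous in $t$, so regularity is an open condition on $t$. By Fatou's lemma, $\pi_K$ is lower semicontinuous. The open sets $\{\pi_K>1-\delta/2\}$ increase with $K$ and cover the cube. By compactness, one of them is the whole cube. This fixes $K=K(n,\delta)$.

For $n\ge3$, a coordinate of $u_0$ has density at most $\sqrt n/2$. Hence $\min(p_1^0,p_n^0)\ge\delta^2/(16n)$ with probability at least $1-\delta/2$. Apply Proposition 4.3, and choose $N$ so that its remainder is at most $\log(17/16)/(2k)$ for $k\ge N$.

(ii) Use (4.1) with $\eta'=0$ and $\eta=(1-\varepsilon/2)(\log n)/(2k)$. Let $P_j$ be the total weight of the eigenvalue $1-\eta$ at iteration $j$. All limits below are in probability as $n\to\infty$, uniformly in $k\ge\log^2n$.

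We have $\eta\to0$, $P_0\to\frac12$ and $\sigma_0\to1$. By (2.3) and (2.4), $\sup_j|\beta_j|\to0$ and $\sigma_k\to1$. Since $\mathbb Ep_1^0=1/n$,

$$\frac{p_1^k}{P_k}=\frac{p_1^0}{P_0}\prod_{j<k}\Bigl(1-\frac\eta{1-\beta_j}\Bigr)^{-2}=\frac{p_1^0}{P_0}\,n^{1-\varepsilon/2+o(1)}\longrightarrow0.$$

From $\beta_k=2(p_1^k+P_k)-1-\eta P_k$ we deduce that $P_k\to\frac12$. Finally, (2.2) gives

$$|e_k|=\frac{P_k\,|1-\eta-\beta_k|\,\eta(2-\eta)}{\sigma_k^2}=(1+o(1))\,\eta,$$

which proves (ii). □

## 5. The double Cauchy step

We now consider the iteration $x_{k+1}=x_k-2\alpha_k^{SD}g_k$, along which $f$ is constant. For distinct eigenvalues, Proposition 4.1 of De Asmundis *et al.* (2013) shows that $r_k:=1/\alpha_k^{SD}\to\lambda_1$ and $\nabla f(x_k-\alpha_k^{SD}g_k)\to0$. Both limits can be refined to identities, and here an explicit bound holds at every iteration.

Let $\Pi$ be the orthogonal projector onto the eigenspace of $\lambda_1$, and put

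$$\Delta=f(x_0)-f(x^*),\qquad w_0=\frac{\|\Pi g_0\|^2}{2\lambda_1\Delta}.$$

**Proposition 5.1.** *Suppose only that $\Pi g_0\ne0$. Then $r_k$ is nondecreasing and*

$$\sum_{k\ge0}\operatorname{artanh}\Bigl(1-\frac{r_k}{\lambda_1}\Bigr)=\frac14\log\frac1{w_0}, \tag{5.1}$$

$$0\le\lambda_1-r_k\le\frac{\lambda_1}{4(k+1)}\log\frac1{w_0}\qquad(k\ge0), \tag{5.2}$$

$$\sum_{k\ge0}\|\nabla f(x_k-\alpha_k^{SD}g_k)\|^2=\frac{2\lambda_1\Delta-\|g_0\|^2}{4}. \tag{5.3}$$

*Proof.* Since $g_k^TA^{-1}g_k=2\Delta$ for all $k$, the numbers $w_k=\|\Pi g_k\|^2/(2\lambda_1\Delta)$ are at most one. They satisfy

$$w_{k+1}=\Bigl(\frac{2\lambda_1}{r_k}-1\Bigr)^2w_k=w_k\exp\Bigl(4\operatorname{artanh}\Bigl(1-\frac{r_k}{\lambda_1}\Bigr)\Bigr).$$

The series in (5.1) therefore converges, and $r_k\to\lambda_1$. As $r_k$ is the Rayleigh quotient of $g_k$, we get $\|\Pi g_k\|/\|g_k\|\to1$. Hence $w_k\to1$ and $\|g_k\|^2\to2\lambda_1\Delta$. This proves (5.1).

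Using $(A-\frac12r_kI)^2=A(A-r_kI)+\frac14r_k^2I$ and $g_k^T(A-r_kI)g_k=0$, we find

$$(r_{k+1}-r_k)\|g_{k+1}\|^2=\frac4{r_k^2}\,g_k^TA(A-r_kI)^2g_k\ge0.$$

The terms of (5.1) are thus nonincreasing, and (5.2) follows from $\operatorname{artanh}t\ge t$.

Finally, $v_k=\nabla f(x_k-\alpha_k^{SD}g_k)$ is orthogonal to $g_k$, and $g_{k+1}=2v_k-g_k$. So $4\|v_k\|^2=\|g_{k+1}\|^2-\|g_k\|^2$, and summation gives (5.3). □

## 6. Concluding remarks

The results of Section 3 extend to the step lengths $g_k^TMg_k/g_k^TMAg_k$, where $M$ is symmetric positive definite and commutes with $A$. Indeed, as in Pronzato *et al.* (2006), the vectors $M^{1/2}g_k$ obey the SD recurrence, and it suffices to use them in place of $g_k$. The choice $M=A$ covers the minimal gradient method.

Our optimality statements concern the estimates that SD produces as a by-product. The Lanczos method approximates extreme eigenvalues faster. The threshold $N(n,\delta)$ in Proposition 4.4 comes from compactness and is not explicit, whereas the bounds of Sections 3 and 5 are explicit from the first iteration. Finally, Proposition 3.3 covers one estimation phase followed by constant steps, without the safeguard used in SDA. It is not a complexity bound for the complete algorithm.
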